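\documentclass[manuscript,screen,nonacm]{acmart}

\newcommand{\Ag}{\mathit{Agent}}
\newcommand{\Ch}{\mathit{Choice}}
\newcommand{\St}{\mathit{State}}
\newcommand{\Val}{\mathit{Value}}
\newcommand{\Next}{\mathsf{X}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\high}{\mathit{high}}
\newcommand{\one}{\mathit{one}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\One}{\mathit{One}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\pw}{\mathsf{w}}
\newcommand{\pe}{\mathsf{e}}
\newcommand{\ps}{\mathsf{s}}
\newcommand{\pn}{\mathsf{n}}
\newcommand{\CTLs}{CTL$^*$}
\newcommand{\Model}{\mathcal{M}}

\begin{document}

\title[Consistency of Conditional Obligations]{Consistency of Conditional Obligations: The Decision Problem for Finite-Choice Dominance Act Utilitarianism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
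Dominance Act Utilitarianism (DAU) is Horty's logic of what agents ought to do. Combined with \CTLs, it has been proposed as a specification language for the obligations of autonomous vehicles. We study when the consistency of such a specification, conditional obligations included, can be decided. Throughout, time is discrete, each agent has finitely many actions at each moment, and utilities are arbitrary real numbers attached to histories.

With two or more agents, satisfiability is $\Sigma^0_1$-complete, so the logic has no sound and complete effective proof system. Individual obligations at two consecutive moments already suffice for this. If the agency and obligation operators are individual and all refer to one moment, satisfiability is decidable for any number of agents, even with arbitrary \CTLs\ contents and conditions. In particular, Horty's atemporal logic of individual conditional obligation is decidable over finite-choice models. For the whole temporal language, satisfiability is 2EXPTIME-complete when there is a single agent. It is also 2EXPTIME-complete for any number of agents, with group obligations, when a bound on the number of actions is given.
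\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Before an autonomous system is built to a list of obligations, its designers need to know that the list is consistent, and what else it commits them to. Shea-Blymyer and Abbas~\cite{SBA20,SBA21} proposed writing such lists in Horty's Dominance Act Utilitarianism (DAU)~\cite{Horty}, with \CTLs\ as its temporal component. They formalized driving rules in this logic, proved several laws on how obligations propagate through time, and gave model-checking algorithms. One of their stated aims is to check consistency and derive consequences automatically. Model checking does not achieve this, because it starts from a given system with given utilities. Consistency asks whether \emph{any} system and \emph{any} utilities produce the listed obligations.

For unconditional individual obligations at a single moment, Murakami~\cite{Murakami} showed that the question is decidable. Later decision procedures dispense with utilities and simply mark some actions as permitted~\cite{LvB24,RongDing}. Conditional obligations reveal more about the utilities, and what they reveal at one moment binds later moments. Suppose a lone car can either stay in its lane or merge, and after merging can either brake or accelerate. A designer might write:
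\begin{itemize}
\item[A.] Given that it would brake after merging, the car ought to stay.
\item[B.] Given that it would accelerate after merging, the car ought to merge.
\item[C.] Once it has merged, the car ought to brake.
\end{itemize}
Any two of these are consistent. But A makes staying at least as good as braking, and B makes accelerating at least as good as staying. So braking cannot strictly dominate accelerating, and C fails. A decision procedure has to detect every such conflict on an infinite tree. With several agents, it must also handle comparisons that range over all the actions of the others. To our knowledge, no decision procedure was known for Horty's conditional ought, even without temporal operators.

We work in discrete time, with finitely many actions per agent at each moment and arbitrary real utilities on histories. In this setting we:
\begin{enumerate}
\item prove that satisfiability is $\Sigma^0_1$-complete for two or more agents, so the valid formulas cannot be effectively axiomatized. Hardness needs only individual obligations at \emph{two} consecutive moments (Theorem~\ref{thm:hard} and Corollary~\ref{cor:complete});
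\item prove that satisfiability for the whole language is 2EXPTIME-complete for one agent, and also for any number of agents when a bound on the number of actions is given (Theorem~\ref{thm:game}); and
\item prove that satisfiability is decidable for any number of agents, with no bound on actions, when the agency and obligation operators are individual and refer to \emph{one} moment (Theorem~\ref{thm:present}). This includes Horty's atemporal logic of individual conditional obligation over finite-choice models.
\end{enumerate}
By items 1 and 3, a single Next operator in front of obligations takes the multi-agent logic from decidable to non-axiomatizable.

\paragraph{Paper Organization.}
The logic is recalled in Section~\ref{sec:dau}. Sections~\ref{sec:hard}, \ref{sec:game} and~\ref{sec:present} prove the three results, and Section~\ref{sec:app} applies them to driving specifications. Section~\ref{sec:related} discusses earlier work and the origin of our techniques. Section~\ref{sec:concl} lists what remains open.

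\section{Dominance Act Utilitarianism}
\label{sec:dau}

We follow~\cite{Horty} and~\cite[Section 2]{SBA21}.

\paragraph{Syntax.}
Fix a finite non-empty set $\Ag$. Formulas are generated by
\[
A ::= p \mid \neg A \mid A\land A \mid \Next A \mid A\Until A \mid \forall A \mid [G]A \mid \odot_G(A/A) \mid \opt_G(A),
\]
where $p$ is an atom and $G\subseteq\Ag$ is non-empty. We write $\alpha$ for the group $\{\alpha\}$, and $\exists A$ for $\neg\forall\neg A$. The first six clauses give \CTLs. The formula $[G]A$ is short for $[G\ \mathit{cstit}\colon A]$. The formula $\odot_G(A/B)$ says that $G$ ought to see to it that $A$ under the condition $B$, and the unconditional ought is $\odot_G(A/\top)$. The formula $\opt_G(B)$ says that the action $G$ is taking is optimal under $B$. Its special case $\opt_\alpha(\top)$ is used in~\cite{SBA21} to state propagation laws.

The deliberative stit $[\alpha\ \mathit{dstit}\colon A]$ is $[\alpha]A\land\neg\forall A$. Conversely, $\forall A$ is equivalent to $[\alpha]A\land\neg[\alpha\ \mathit{dstit}\colon A]$, so the grammar of~\cite{SBA21} can also express $\forall A$ for each of its formulas $A$.

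\begin{definition}
A formula is \emph{present-tense} if it does not use $\opt$, all its groups are singletons, and no operator $[\alpha]$ or $\odot_\alpha$ occurs in the scope of $\Next$ or $\Until$.
\end{definition}

Thus agency and obligation operators may be nested freely on top of \CTLs\ formulas, but they all concern the current moment.

\paragraph{Branching time.}
A model is based on a rooted tree of \emph{moments}, each labeled with a set of atoms. Every moment is finitely many steps from the root and has at least one child. The \emph{histories} are all the infinite branches, and $H_m$ is the set of those through $m$. An arbitrary function $\Val$ assigns a real number to each history.

\paragraph{Choice.}
For each agent $\alpha$ and moment $m$, the model gives a finite partition $\Ch^m_\alpha$ of $H_m$ into \emph{actions}. Histories through the same child of $m$ belong to the same action, and we say that the child lies in that action. Agents are independent: any selection of one action per agent has a non-empty intersection, called a \emph{cell}. The set $\Ch^m_G$ consists of the intersections of one action per member of $G$, with $\Ch^m_\emptyset=\{H_m\}$. The \emph{states} facing $G$ are the elements of $\St^m_G=\Ch^m_{\Ag\setminus G}$. A model is \emph{$k$-choice} if every $\Ch^m_\alpha$ has at most $k$ elements.

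\paragraph{Optimal actions.}
Let $|B|_m=\{h\in H_m \mid m/h\models B\}$. For sets of histories, $Y\le Y'$ means that $\Val(h)\le\Val(h')$ for all $h\in Y$ and $h'\in Y'$. For $K,K'\in\Ch^m_G$, put
\[
K\preceq_B K' \quad\text{iff}\quad K\cap S\cap|B|_m\ \le\ K'\cap S\cap|B|_m\ \text{ for all } S\in\St^m_G .
\]
We say that $K'$ \emph{strictly $B$-dominates} $K$, written $K\prec_B K'$, if $K\preceq_B K'$ and not $K'\preceq_B K$. In that case both actions meet $|B|_m$. An action is \emph{$B$-optimal} if it meets $|B|_m$ and no action strictly $B$-dominates it.

\paragraph{Truth.}
The \CTLs\ operators have their usual meaning at a pair $m/h$ with $h\in H_m$. Let $K$ be the action of $G$ at $m$ that contains $h$. Then
\begin{align*}
m/h&\models [G]A &&\text{iff } K\subseteq|A|_m,\\
m/h&\models \opt_G(B) &&\text{iff $K$ is $B$-optimal},\\
m/h&\models \odot_G(A/B) &&\text{iff every $B$-optimal action in $\Ch^m_G$ is contained in $|A|_m$}.
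\end{align*}
A formula is \emph{satisfiable} if it holds at some pair of some model, and \emph{valid} if its negation is not satisfiable. No operator looks into the past, so a satisfiable formula holds at the root of some model.

Conditional dominance need not be transitive, since a comparison with an empty set holds vacuously. The next lemma covers the case where this problem does not arise.

\begin{lemma}
\label{lem:full}
Suppose every action of $\alpha$ that meets $|B|_m$ meets $S\cap|B|_m$ for all $S\in\St^m_\alpha$. Then every such action is $B$-optimal or is strictly $B$-dominated by a $B$-optimal action.
\end{lemma}
\begin{proof}
On the actions that meet $|B|_m$ the relation $\preceq_B$ is transitive, because the middle action supplies a history in every state. Hence $\prec_B$ is transitive. It is also irreflexive, and there are finitely many actions.
\end{proof}

\section{Undecidability with Two Agents}
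\label{sec:hard}

\begin{theorem}
\label{thm:hard}
For every set of at least two agents, satisfiability is $\Sigma^0_1$-hard. This holds already for formulas $\Phi_0\land\forall\Next\Phi_1$ in which $\Phi_0$ and $\Phi_1$ are present-tense and do not use $\Until$.
\end{theorem}

The actions of two agents at one moment form a grid. A conditional obligation can require that each column be dominated by another column, which compares the two columns in every row. If we knew which histories have high values and which have low values, each comparison would transmit one implication between neighboring cells. We first show that one implication per edge is enough to encode tilings. We then separate the high histories from the low ones by obligations at the \emph{previous} moment.

\subsection{Monotone Tilings}

\begin{definition}
A \emph{monotone system} consists of integers $P,Q\ge2$ and a finite set $\Pi$ of \emph{pieces}. Each piece $\pi$ has a position $(i(\pi),j(\pi))\in\mathbb Z_P\times\mathbb Z_Q$ and a bit $\pi(d)$ at each \emph{port} $d\in\{\pw,\pe,\ps,\pn\}$. A \emph{solution} is a periodic map $\sigma\colon\mathbb Z^2\to\Pi$ such that $\sigma(x,y)$ has position $(x\bmod P,\ y\bmod Q)$ and
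\[
\sigma(x,y)(\pe)\le\sigma(x+1,y)(\pw),\qquad \sigma(x,y)(\pn)\le\sigma(x,y+1)(\ps).
\]
Here \emph{periodic} means invariant under the shifts $(M,0)$ and $(0,M)$ for some $M\ge1$.
\end{definition}

\begin{lemma}
\label{lem:monotone}
It is $\Sigma^0_1$-hard to decide whether a monotone system has a solution, even for systems in which every solution uses both bits $0$ and $1$.
\end{lemma}
\begin{proof}
The periodic domino problem gives a finite non-empty set $D$ and sets $F_h,F_v\subseteq D^2$. It asks for a periodic map $\mathbb Z^2\to D$ with no horizontally adjacent pair in $F_h$ and no vertically adjacent pair in $F_v$. It is $\Sigma^0_1$-complete~\cite{GK,Jeandel}.

Take Boolean variables $\xi_t(a,b)$ for $t\in D$ and $(a,b)\in\mathbb Z^2$. Give each site $(a,b)$ the positive clause $\bigvee_t\xi_t(a,b)$ and the negative clauses
\[
\neg\xi_t(a,b)\lor\neg\xi_{t'}(a+1,b)\ \text{ for }(t,t')\in F_h,\qquad
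\neg\xi_t(a,b-1)\lor\neg\xi_{t'}(a,b)\ \text{ for }(t,t')\in F_v.
\]
A periodic tiling gives a periodic satisfying assignment. Conversely, such an assignment gives a periodic tiling: order $D$ and take the least true $t$ at each site.

We draw these clauses in the plane. Let $C$ be the list of the $1+|F_h|+|F_v|$ clause names, with the positive clause first. Name the columns of $\mathbb Z^2$, from left to right, by $\mathbb Z\times D\times\{0,1\}$ in lexicographic order. Name the rows, from bottom to top, by $\mathbb Z\times C\times\{0,1\}$ in lexicographic order.
\begin{itemize}
\item The variable $\xi_t(a,b)$ is the vertical segment of column $(a,t,b\bmod2)$ that covers the rows with first coordinate $b$ or $b+1$.
\item The clause $\gamma$ of site $(a,b)$ is the horizontal segment of row $(b,\gamma,a\bmod2)$ that covers the columns with first coordinate $a$ or $a+1$.
\end{itemize}
Every point lies on exactly one variable and one clause, and every clause crosses each of its variables. Mark a point $+$ or $-$ if its variable occurs positively or negatively, respectively, in its clause. Each variable has exactly one $+$, and it lies below all its $-$ marks. The drawing has periods $P=4|D|$ and $Q=4|C|$.

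The pieces at a position are all the quadruples of bits $(\pw,\pe,\ps,\pn)$ such that:
\begin{itemize}
\item $\pn=0$ at the top of a variable, and $\pn=\ps$ elsewhere;
\item $\pw=1$ at the left end of a clause, and $\pe=0$ at the right end;
\item $\pe\ge\pw$, unless the point is marked $+$ and $\ps=1$, or is marked $-$ and $\ps=0$.
\end{itemize}
By the second rule, every solution uses both bits.

Given a solution, assign to each variable the bit $\ps$ at its $+$ mark. This assignment is periodic. Along a clause, the sequence of bits $\pw,\pe,\pw,\pe,\ldots$ starts at $1$ and ends at $0$. It cannot drop between neighboring points, so it drops within some point. If that point is marked $+$ and has $\ps=1$, its variable is true. Otherwise it is marked $-$ and has $\ps=0$. Then its variable is false, because $\ps$ never decreases going up a variable. Either way the clause is satisfied.

Conversely, given a periodic satisfying assignment, let $\ps$ be the value of the variable. Along each clause, let the horizontal bits drop from $1$ to $0$ at the first true literal. This is a solution.
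\end{proof}

\subsection{Formalization of Tilings in DAU}

Fix a system as in Lemma~\ref{lem:monotone} and two agents $\alpha\ne\beta$. We use the pieces, the ports, and three further symbols $r_0,r_1,r_2$ as atoms. Let $\one(\cdot)$ say that exactly one of the listed atoms is true, and abbreviate
\[
x_i=\Next\!\!\bigvee_{i(\pi)=i}\!\!\pi,\qquad
y_j=\Next\!\!\bigvee_{j(\pi)=j}\!\!\pi,\qquad
\hat d=\Next\Next d,\qquad
\high=\bigvee_{\pi,d\,:\,\pi(d)=1}(\Next\pi\land\hat d).
\]
The grid is described by the conjunction $\Gamma$ of
\begin{gather}
\forall\Next\Big(\one(\Pi)\land\Next\,\one(\pw,\pe,\ps,\pn)\land\bigwedge_d\exists\Next d\Big)\ \land\ \exists\,\high\ \land\ \exists\neg\high, \label{eq:g1}\\
\forall\Big(\bigvee_{i}[\alpha]x_i\Big)\ \land\ \forall\Big(\bigvee_{j}[\beta]y_j\Big), \label{eq:g2}\\
\bigwedge_{i\in\mathbb Z_P}\odot_\alpha\big(x_{i+1}\,/\,(x_i\land\hat\pe)\lor(x_{i+1}\land\hat\pw)\big)\ \land
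\bigwedge_{j\in\mathbb Z_Q}\odot_\beta\big(y_{j+1}\,/\,(y_j\land\hat\pn)\lor(y_{j+1}\land\hat\ps)\big). \label{eq:g3}
\end{gather}
For the previous moment we use the conditions
\[
B_0=\Next\big((r_0\land\neg\high)\lor r_1\big),\qquad B_1=\Next(r_1\lor r_2),\qquad B_2=\Next\big(r_2\lor(r_0\land\high)\big),
\]
and put
\[
\Phi_0=\forall\Big(\Next\,\one(r_0,r_1,r_2)\land\bigvee_{i\in\mathbb Z_3}[\alpha]\Next r_i\Big)\land\bigwedge_{i\in\mathbb Z_3}\odot_\alpha(\Next r_{i+1}/B_i),
\qquad
\Phi=\Phi_0\land\forall\Next(r_0\to\Gamma).
\]
Call a history through an $r_0$-child of the root \emph{high} if it satisfies $\high$ at that child, and \emph{low} otherwise.

\begin{lemma}
\label{lem:separate}
If $\Phi$ holds at the root, then the root has a child $m$ labeled $r_0$ such that every low history through $m$ has a strictly smaller value than every high history through $m$.
\end{lemma}
\begin{proof}
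Each action of $\alpha$ at the root guarantees $\Next r_i$ for exactly one $i$, its \emph{class}. By~\eqref{eq:g1}, each cell in an action of class $0$ contains both high and low histories. So Lemma~\ref{lem:full} applies to $B_0$, $B_1$ and $B_2$.

An action of class $i$ meets $|B_i|$. It is not $B_i$-optimal, since it does not guarantee $\Next r_{i+1}$. It is therefore strictly $B_i$-dominated by an optimal action, which has class $i+1$. There are finitely many actions, so we obtain a cycle
\[
K_0\prec_{B_0}K_1\prec_{B_1}K_2\prec_{B_2}K_3\prec_{B_0}\cdots\prec_{B_2}K_{3\ell}=K_0,
\]
in which $K_j$ has class $j\bmod 3$. Since $K_1\prec_{B_1}K_2$, there are a state $S$ and histories $g\in K_1\cap S$ and $g'\in K_2\cap S$ with $\Val(g)<\Val(g')$.

Suppose that for each $j\in\mathbb Z_\ell$ the cell $K_{3j}\cap S$ contains a high history $h_j$ and a low history $l_j$ with $\Val(h_j)\le\Val(l_j)$. Passing through the non-empty cells $K_{3j+1}\cap S$ and $K_{3j+2}\cap S$ gives $\Val(l_j)\le\Val(h_{j+1})$. For $j=0$ we may pass through $g$ and $g'$, so this inequality is strict. Going around the cycle yields $\Val(h_0)<\Val(h_0)$, a contradiction. Hence in some cell $K_{3j}\cap S$ all low histories are strictly below all high ones. Let $m$ be any child in that cell.
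\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The formula $\Phi$ has the stated form. We show that it is satisfiable iff the system has a solution.

\underline{From a model to a solution.}
Take $m$ from Lemma~\ref{lem:separate}, so $\Gamma$ holds at $m$. By~\eqref{eq:g1} and~\eqref{eq:g2}, each action of $\alpha$ at $m$ guarantees $x_i$ for exactly one $i$, its class. Every child of $m$ is followed by all four ports, so Lemma~\ref{lem:full} applies to the conditions in~\eqref{eq:g3}. As before, each action of class $i$ is strictly dominated, under the $i$-th condition, by an action of class $i+1$. Repeating a cycle gives a periodic sequence $(K_x)_{x\in\mathbb Z}$ in which $K_x$ has class $x\bmod P$ and is dominated by $K_{x+1}$ under the condition with index $x\bmod P$. In the same way we get a periodic sequence $(L_y)_{y\in\mathbb Z}$ of actions of $\beta$.

Fix an action for every other agent, and fix a child in every cell. Let $\sigma(x,y)$ be the piece at the child in the cell determined by $K_x$ and $L_y$. Then $\sigma$ is periodic and its pieces have the right positions. Suppose $\sigma(x,y)(\pe)=1$ and $\sigma(x+1,y)(\pw)=0$. A history through the first child and port $\pe$ is high. A history through the second child and port $\pw$ is low. They lie in the same state and both satisfy the condition under which $K_{x+1}$ dominates $K_x$. So the value of the high history is at most that of the low one, contrary to the choice of $m$. The vertical inequalities follow in the same way from the obligations of $\beta$.

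\underline{From a solution to a model.}
Let $\sigma$ have period $M$, which is necessarily a multiple of $P$ and $Q$. At the root, give $\alpha$ three actions with one child each, labeled $r_0$, $r_1$ and $r_2$. At the $r_0$-child, $\alpha$ chooses $x\in\mathbb Z_M$ and $\beta$ chooses $y\in\mathbb Z_M$. The cell $(x,y)$ has one child, labeled $\sigma(x,y)$, which in turn has four children labeled by the ports. All other moments have one child, and all other choices are trivial.

The histories through $r_1$ and $r_2$ get the values $2$ and $3$. The history through $(x,y)$ and port $d$ gets the value $4\sigma(x,y)(d)$ if $d\in\{\pe,\pn\}$, and $4\sigma(x,y)(d)+1$ if $d\in\{\pw,\ps\}$. Low histories thus have values in $\{0,1\}$, and high ones in $\{4,5\}$. At the root, the action of class $i$ is strictly $B_i$-dominated by the action of class $i+1$, and the third action misses $|B_i|$. At the $r_0$-child, the action $x$ is strictly dominated by $x+1$ under the condition with index $x\bmod P$, and likewise for $\beta$. So all the obligations in $\Phi$ hold. Its other conjuncts hold by construction.
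\end{proof}

The model just built has finitely many histories and six utility values. So the lower bound does not depend on unusual utility functions.

\section{Deciding Obligations over Time}
\label{sec:game}

\begin{theorem}
\label{thm:game}
The following hold for the whole language of Section~\ref{sec:dau}.
\begin{itemize}
\item[(a)] Given $\Ag$, a formula, and $k\ge 1$ in binary, satisfiability in a $k$-choice model is 2EXPTIME-complete.
\item[(b)] For one agent, satisfiability is 2EXPTIME-complete.
\item[(c)] Every satisfiable formula has a $k$-choice model for some $k$.
\end{itemize}
\end{theorem}

A dominance statement is universal, and we enforce it with intervals that confine the values of histories. Its failure is existential, and we witness it with individual histories. We arrange that each moment is responsible for just one witness. Each moment then needs only finitely many real numbers, and only their order matters.

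\subsection{Types and Snapshots}

Fix a formula $\Phi$. Replace each $\odot_G(A/B)$ by the equivalent $\forall(\opt_G(B)\to A)$, and read $\forall$ as $[\emptyset]$. Let $n$ be the number of subformulas. A subformula is \emph{local} if it is an atom or has the form $[G]A$ or $\opt_G(B)$. The truth of a local subformula at $m/h$ depends only on the child of $m$ that lies on $h$.

A \emph{label} is a set of local subformulas, and a \emph{type} is a set of subformulas. For a sequence of labels, let $\tp(a_0a_1\cdots)$ be the set of subformulas that it satisfies in linear temporal logic, with the local subformulas treated as atoms. We have
\[
\tp(a_0a_1\cdots)=\pre\big(a_0,\tp(a_1a_2\cdots)\big),
\]
where $\pre(a,\rho)$ is defined by induction on subformulas. A local subformula belongs to it iff it belongs to $a$. Boolean connectives are treated as usual. It contains $\Next A$ iff $A\in\rho$. It contains $A\Until B$ iff it contains $B$, or it contains $A$ and $A\Until B\in\rho$.

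Given a finite non-empty set of actions for each agent, call a tuple $z$ of actions, one per agent, a cell. A \emph{point} is a triple $(z,\rho,u)$ of a cell, a type and a real value. A \emph{snapshot} is a set of points in which every cell occurs. We read a snapshot as a single moment whose histories are its points, with $|A|$ the set of points whose type contains $A$. Each subformula $[G]A$ or $\opt_G(B)$ then has a truth value at each cell. These truth values are determined by the \emph{basic facts} of the snapshot:
\begin{itemize}
\item[(i)] for each $z$ and $\rho$, whether some point has cell $z$ and type $\rho$;
\item[(ii)] for each subformula $\opt_G(B)$ and actions $K,K'$ of $G$, whether $K\preceq_B K'$.
\end{itemize}

\begin{lemma}
\label{lem:snap}
If $\mathcal P\subseteq\mathcal P'\subseteq\mathcal P''$ are snapshots, and $\mathcal P$ and $\mathcal P''$ have the same basic facts, then so does $\mathcal P'$. A snapshot with $N$ cells contains a snapshot with the same basic facts and at most $2^nN+2nN^2$ points.
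\end{lemma}
\begin{proof}
True statements of form (i) persist when points are added, and true statements of form (ii) persist when points are removed. For the second claim, keep one point for each true statement (i) and two for each false statement (ii).
\end{proof}

\subsection{The Satisfiability Game}

\begin{definition}[Profile]
A \emph{profile} $\pi=(T,I,\tau,u)$ consists of a set $T$ of types, a non-empty compact real interval $I(\rho)$ for each $\rho\in T$, a type $\tau\in T$, and a number $u\in I(\tau)$.
\end{definition}

A profile makes two promises about a moment. Every history through it has some type $\rho\in T$ and a value in $I(\rho)$. Some history through it has type $\tau$ and value $u$.

\begin{definition}[Step]
A \emph{step} from $\pi=(T,I,\tau,u)$ consists of a finite non-empty set of actions for each agent, a finite set $C$ of \emph{successors}, and an \emph{heir} $c^*\in C$. Each $c\in C$ has a cell $z_c$, a label $a_c$ and a profile $\pi_c=(T_c,I_c,\tau_c,u_c)$. We require:
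\begin{itemize}
\item[(S1)] Every cell is some $z_c$, and all the labels $a_c$ contain the same atoms.
\item[(S2)] For all $c\in C$ and $\rho\in T_c$, we have $\pre(a_c,\rho)\in T$ and $I_c(\rho)\subseteq I(\pre(a_c,\rho))$.
\item[(S3)] $\pre(a_{c^*},\tau_{c^*})=\tau$ and $u_{c^*}=u$.
\item[(S4)] The snapshots
\begin{align*}
\mathit{In}&=\{(z_c,\pre(a_c,\tau_c),u_c)\mid c\in C\},\\
\mathit{Out}&=\{(z_c,\pre(a_c,\rho),u')\mid c\in C,\ \rho\in T_c,\ u'\in I_c(\rho)\}
\end{align*}
have the same basic facts. Moreover, a subformula $[G]A$ or $\opt_G(B)$ belongs to $a_c$ iff it is true at $z_c$ in these snapshots.
\end{itemize}
\end{definition}

Note that $\mathit{In}\subseteq\mathit{Out}$. A profile or a step mentions finitely many reals, namely interval endpoints and witness values. Its \emph{shape} is obtained by forgetting these numbers and keeping only their relative order. The shape of a step includes the numbers of its source profile $\pi$. Conditions (S1)--(S4) depend only on the shape, because the facts (ii) of $\mathit{Out}$ are comparisons between endpoints. Two profiles of the same shape are related by an increasing bijection of $\mathbb R$. So they admit steps of the same shapes.

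The game is played on the finitely many shapes of profiles. In each round, Builder picks the shape of a step from the current profile. Pathfinder picks a successor $c$, and play continues from $\pi_c$. Let $T_i$ and $\tau_i$ belong to the profile at the start of round $i$. Let $a_i$ be the label of the successor picked in that round, and put $\rho_i=\tp(a_ia_{i+1}\cdots)$. Builder wins the play if, for all $i$:
\begin{itemize}
\item[(W1)] $\rho_i\in T_i$;
\item[(W2)] if the heir is picked in every round from $i$ on, then $\rho_i=\tau_i$.
\end{itemize}
We say that Builder \emph{wins for $\Phi$} if he has a winning strategy from some profile with $\Phi\in\tau$.

\begin{proposition}
\label{prop:tostrategy}
If $\Phi$ is satisfiable, Builder wins for $\Phi$. If $\Phi$ has a $k$-choice model, he wins using at most $k$ actions per agent and at most $1+2^nN+2nN^2$ successors per step, where $N=k^{|\Ag|}$.
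\end{proposition}
\begin{proof}
Composing $\Val$ with $\arctan$, assume that the values are bounded. The type of $h$ at $m$ is the set of subformulas true at $m/h$. Define a profile $\pi(m,h)$ as follows. The set $T$ consists of the types at $m$ of the histories in $H_m$. The interval $I(\rho)$ runs from the infimum to the supremum of the values of those with type $\rho$. Finally, $\tau$ and $u$ are the type and value of $h$.

Builder remembers a pair $m/h$, initially one that satisfies $\Phi$, such that the current shape is that of $\pi(m,h)$. Let $\mathcal P_m$ be the snapshot formed by the cells, types and values of the histories in $H_m$. By Lemma~\ref{lem:snap}, choose a finite set $C\subseteq H_m$ that contains $h$ and whose points have the same basic facts as $\mathcal P_m$. In a $k$-choice model it can be chosen within the stated size. For $c\in C$, let $m_c$ be the child of $m$ on $c$. Let $z_c$ be the cell of $c$, let $a_c$ be the set of local subformulas true at $m/c$, and let $\pi_c=\pi(m_c,c)$. The heir is $h$. Distinct successors may have the same child $m_c$.

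Conditions (S1) and (S3) are immediate. Condition (S2) holds because every history with type $\rho$ at $m_c$ has type $\pre(a_c,\rho)$ at $m$. For (S4), $\mathit{In}$ has the basic facts of $\mathcal P_m$ by the choice of $C$. Each point of $\mathit{Out}$ shares its cell and type with some points of $\mathcal P_m$, and its value lies between the infimum and supremum of their values. So $\mathit{Out}$ adds no fact (i) and preserves every relation $K\preceq_BK'$ of $\mathcal P_m$. As $\mathit{In}\subseteq\mathit{Out}$, all three snapshots have the same basic facts, and the labels are correct.

Builder plays this step. If Pathfinder picks $c$, he remembers $m_c/c$. The moments visited in a play form a history $g$, and $\rho_i$ is the type of $g$ at the $i$-th of them. This gives (W1). If only heirs are picked from round $i$ on, then $g$ is the history remembered in round $i$. This gives (W2).
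\end{proof}

\begin{proposition}
\label{prop:tomodel}
If Builder wins for $\Phi$ using at most $k$ actions per agent, then $\Phi$ has a $k$-choice model.
\end{proposition}
\begin{proof}
The moments are the finite plays that follow the winning strategy. Give the root a profile of the initial shape. Inductively, give each moment a step from its profile, of the shape that the strategy prescribes. This assigns profiles to its children. The cells $z_c$ define the choices at the moment, and the atoms of the labels $a_c$ define its labeling. By (S1), this is a $k$-choice tree with independent agents.

Consider a history $g$, with profiles $(T_i,I_i,\tau_i,u_i)$ and types $\rho_i$ as above. By (W1) the intervals $I_i(\rho_i)$ are defined, and by (S2) they are nested and decreasing. If $g$ eventually follows only heirs, then $u_i$ is eventually constant by (S3), and we let $\Val(g)$ be that constant. By (W2) it lies in $I_i(\rho_i)$ for all large $i$, hence for all $i$. Otherwise, let $\Val(g)$ be the least element of $\bigcap_iI_i(\rho_i)$, which is non-empty by compactness.

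At a moment $m$ of depth $i$, form the snapshot $\mathcal P_m$ from the cell, the type $\rho_i$ and the value of each history through $m$. The choice of values gives $\mathcal P_m\subseteq\mathit{Out}$. For each successor $c$, the history that moves to $c$ and then follows heirs contributes the point $(z_c,\pre(a_c,\tau_c),u_c)$, by (W2). So $\mathit{In}\subseteq\mathcal P_m$. By (S4) and Lemma~\ref{lem:snap}, the labels at $m$ give the correct truth values in $\mathcal P_m$.

We now show, by induction on subformulas $A$, that $A$ holds along a history at depth $i$ iff $A\in\rho_i$. Atoms, Boolean connectives, $\Next$ and $\Until$ follow from the definition of $\tp$. For $[G]B$ and $\opt_G(B)$, the induction hypothesis for $B$ shows that evaluation in the model agrees with evaluation in $\mathcal P_m$, and hence with the labels. Finally, the history that follows heirs from the root has $\rho_0=\tau_0$, so it satisfies $\Phi$.
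\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
\underline{Part (a).}
Restrict Builder to steps of the size given in Proposition~\ref{prop:tostrategy}. By the two propositions, he wins this game for $\Phi$ iff $\Phi$ has a $k$-choice model. The shape of such a step has a description of exponential length and can be checked in exponential time. So the game graph can be built in doubly exponential time.

A nondeterministic B\"uchi automaton with $2^{O(n)}$ states can guess and verify the sequence $\rho_0\rho_1\cdots$ while reading the labels~\cite{VW}. With a constant factor more states, it can also guess a violation of (W1) or (W2). A B\"uchi automaton with $q$ states has an equivalent deterministic parity automaton with $2^{O(q\log q)}$ states and $O(q)$ priorities~\cite{Piterman}. Complementing it and taking the product with the game graph gives a parity game of doubly exponential size with $2^{O(n)}$ priorities. A parity game with $v$ vertices and $p$ priorities is solvable in time $v^{O(p)}$~\cite{Zielonka}. The total time is doubly exponential.

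For the lower bound, satisfiability of \CTLs\ is 2EXPTIME-hard~\cite{VS}, and any tree becomes a model when given trivial choices and constant values. This also gives the lower bound in (b).

\underline{Part (b).}
We show that a satisfiable one-agent formula has a $k$-choice model with $k=2^n+n+1$. Part (a) then applies.

With one agent there is only one state. For an action $K$ that meets $|B|_m$, write $\inf K$ and $\sup K$ for the bounds of the values on $K\cap|B|_m$. Then $K\prec_BK'$ iff $\sup K\le\inf K'$ and $\inf K<\sup K'$. If $|B|_m\neq\emptyset$, let $K_B$ be an action with the greatest $\inf$ and, among these, the greatest $\sup$.

We claim that $K\prec_BK'$ implies $K\prec_BK_B$. First, $\sup K\le\inf K'\le\inf K_B$. If the second inequality is strict, then $\inf K<\sup K_B$ follows at once. Otherwise $\inf K<\sup K'\le\sup K_B$. This proves the claim.

Now modify the strategy in Proposition~\ref{prop:tostrategy}. Before choosing $C$, Builder deletes from $\mathcal P_m$ all actions except the one containing $h$, one action realizing each type that occurs, and the actions $K_B$ for the subformulas $\opt_\alpha(B)$. At the remaining actions no subformula $\forall A$ or $[\alpha]A$ changes its truth value. By the claim, neither does any $\opt_\alpha(B)$. The rest of that proof applies to the reduced snapshot unchanged. Proposition~\ref{prop:tomodel} gives the required model.

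\underline{Part (c).}
Define the \emph{outcome} of a step to be the shape of its source together with the set of triples
\[
(a_c,\ \text{shape of }\pi_c,\ \text{whether }c=c^*),\qquad c\in C.
\]
There are finitely many outcomes, and the winning condition depends only on the initial shape and the sequence of triples picked. So Builder can replace each step of a winning strategy by a fixed step with the same outcome. He then uses finitely many steps, and Proposition~\ref{prop:tomodel} applies for some $k$.
\end{proof}

\begin{corollary}
\label{cor:complete}
For every set of at least two agents, satisfiability is $\Sigma^0_1$-complete and validity is $\Pi^0_1$-complete. No proof system with a recursively enumerable set of theorems is sound and complete. No computable function of the formula bounds the number $k$ in Theorem~\ref{thm:game}(c).
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:game}(a) and (c), trying $k=1,2,\ldots$ is a semi-decision procedure for satisfiability. Theorem~\ref{thm:hard} gives hardness. Either a proof system or a bound of the stated kind would make satisfiability decidable.
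\end{proof}

\section{Deciding Obligations at a Single Moment}
\label{sec:present}

\begin{theorem}
\label{thm:present}
From $\Ag$ and a present-tense formula $\Phi$ one can compute a number $k$ such that $\Phi$, if satisfiable, has a $k$-choice model. Hence satisfiability of present-tense formulas is decidable.
\end{theorem}

The grid of Section~\ref{sec:hard} is still available at a single moment, but Lemma~\ref{lem:separate} is not. We show that the comparisons needed by different agents can then be placed in different cells, where they do not interact. This leaves one table of bits per agent, which we shrink to a computable size.

The one-agent case was settled in the proof of Theorem~\ref{thm:game}(b). So assume $|\Ag|\ge2$. Fix a model $\Model$ in which $\Phi$ holds at the root, and let $n$ be the number of subformulas of $\Phi$, with $\odot_\alpha$ again primitive. All actions and children below are those of the root.

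\subsection{Tables}

The \emph{type} of a history is the set of subformulas it satisfies at the root. The \emph{bundle} of a child is the set of types of its histories. The \emph{sort} of an action is the set of bundles of its children, and an \emph{$\alpha$-sort} is the sort of some action of $\alpha$ in $\Model$. A \emph{condition} is a formula $B$ that occurs in a subformula $\odot_\beta(A/B)$, for some agent $\beta$. A sort \emph{meets} $B$ if $B$ belongs to some type in one of its bundles. An $\alpha$-sort is \emph{$B$-optimal} if some $B$-optimal action of $\alpha$ in $\Model$ has that sort.

An \emph{entry} is a function $\varepsilon$ from a bundle to $\{0,1\}$. There are at most $E=3^{2^n}$ entries. Let $\One_B$ be the set of entries that give the bit $1$ to some type containing $B$. Define $\Zero_B$ in the same way for the bit $0$. An entry may belong to both sets or to neither.

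\begin{definition}[Table]
A \emph{table for $\alpha$} has finitely many rows and columns. Each row has an $\alpha$-sort, and each column has a $\beta$-sort for every $\beta\ne\alpha$. In row $r$ and column $i$ stands an entry $r(i)$, whose domain belongs to the sort of $r$ and to all the sorts of $i$.

Write $r\preceq_Br'$ if no column $i$ has $r(i)\in\One_B$ and $r'(i)\in\Zero_B$. Write $r\prec_Br'$ if $r\preceq_Br'$ and not $r'\preceq_Br$. The table is \emph{faithful} if every $\alpha$-sort is the sort of a row and, for every condition $B$ and $\alpha$-sort $t$ that meets $B$,
\[
t\text{ is $B$-optimal}\quad\text{iff}\quad\text{some row of sort $t$ is not strictly $B$-dominated by any row.}
\]
\end{definition}

\begin{lemma}
\label{lem:extract}
Every agent has a faithful table.
\end{lemma}
\begin{proof}
The rows are the actions of $\alpha$ in $\Model$. Add one column for each condition $B$ and each pair of distinct actions with $K\not\preceq_BK'$, as follows. Choose a state $S$ and histories $h\in K\cap S\cap|B|$ and $h'\in K'\cap S\cap|B|$ with $\Val(h)>\Val(h')$. The sorts of the column are those of the actions that make up $S$. For each row $L$, choose a child in $L\cap S$, and choose a representative history through it for each type in its bundle. In the rows $K$ and $K'$, make these choices so that $h$ and $h'$ are representatives. The entry gives a type the bit $1$ iff its representative has value at least $\Val(h)$.

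A relation $L\preceq_{B'}L'$ of $\Model$ is violated by no column. A failure of such a relation between distinct actions is witnessed by its own column. So strict dominance is the same in the table as in $\Model$.
\end{proof}

\subsection{From Tables to a Model}

\begin{lemma}
\label{lem:assemble}
If every agent has a faithful table with at most $k_0$ rows and at most $k_0$ columns, then $\Phi$ has a $k$-choice model with $k=(|\Ag|+1)k_0$.
\end{lemma}
\begin{proof}
The new root has the same atoms as the old one. Each agent $\alpha$ gets the following actions, each with a nominal sort:
\begin{itemize}
\item the \emph{rows} of its own table;
\item one \emph{plain} action for each $\alpha$-sort;
\item one \emph{probe} for each column $i$ of each other agent's table, with the $\alpha$-sort of $i$.
\end{itemize}
This makes at most $k$ actions. For each bundle of $\Model$, fix a child with that bundle. A \emph{copy} of the bundle is a copy of the labeled subtree at that child, with trivial choices throughout. Its histories inherit their types from $\Model$.

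A cell is a \emph{table cell} if some agent plays a row $r$ and all the others play their probes for one column $i$ of that agent's table. Such a cell contains a single copy of the domain of $r(i)$, and a history of type $\theta$ in it has the value $2+r(i)(\theta)$. Every other cell contains one copy of each bundle common to the sorts of its actions. There is such a bundle, by independence in $\Model$. All histories in such a cell have the value $2\ell$, where $\ell$ is the number of agents playing rows. Thus in every cell, of either kind, the values lie in $\{2\ell,2\ell+1\}$.

\underline{Sorts are realized.}
An action contains only bundles from its nominal sort $t$. Let $b\in t$. In $\Model$, the bundle $b$ occurs in some cell, so every other agent has a sort containing $b$. Combine the action with plain actions of those sorts. As there is at least one other agent, the result is not a table cell, so it contains $b$.

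\underline{Optimal sorts are preserved.}
For now, read $|B|$ as the set of histories whose inherited type contains $B$. Let $K$ be an action of $\alpha$ that is not a row, and let $r$ be a row of $\alpha$. In every state, replacing $K$ by $r$ increases $\ell$ by one, so $K\preceq_Br$. In particular $K$ does not strictly dominate $r$. If $K$ meets $|B|$ and $r$ has the same sort, then both meet $|B|$ in some state of plain actions, as above. So $K\prec_Br$, and $K$ is not $B$-optimal.

Next compare two rows of $\alpha$. In the state formed by the probes for column $i$ of its table, they compare as their entries in that column do. In every other state their histories all have the same value. So $\preceq_B$ between rows is the relation of the table. By faithfulness, the sorts of the $B$-optimal actions are the same as in $\Model$.

\underline{Types are correct.}
We show by induction on subformulas that each history satisfies at the root exactly the members of its inherited type. Atoms and Boolean connectives are immediate. A subformula $\Next A$ or $A\Until B$ is a \CTLs\ formula, because $\Phi$ is present-tense. Its truth at the root is determined by the copied subtree, the branch in it, and the truth of its proper subformulas at the root. For $\forall A$, the same types occur in both models. For $[\alpha]A$, consider a history of type $\theta$ in an action of sort $t$. In $\Model$ there is also a history of type $\theta$ in an action of $\alpha$ of sort $t$, and the two actions contain the same types. Finally, $\odot_\alpha(A/B)$ holds in either model iff all types in all $B$-optimal $\alpha$-sorts contain $A$. Some inherited type contains $\Phi$, so the new model satisfies $\Phi$.
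\end{proof}

\subsection{Shrinking a Table}

Every dominated row needs a row that dominates it, and a column in which the dominance is strict. The new row may need the same under another condition, and so on. To bound this process we must reuse columns. The limited resource is the supply of columns in which the dominating row may have an entry from $\Zero_B$.

\begin{lemma}
\label{lem:shrink}
Every agent has a faithful table whose numbers of rows and columns are bounded by a computable function of $n$ and $|\Ag|$.
\end{lemma}
\begin{proof}
Start from the \emph{old} table of Lemma~\ref{lem:extract}.

\underline{Step 1: kinds and colors.}
For each condition $B$ and each $B$-optimal sort, fix a row of that sort that is not strictly $B$-dominated. Call these rows \emph{anchors}. The \emph{kind} of a column consists of its sorts and its entries in the anchors. We consider only kinds that occur. The \emph{color} of a row consists of its sort and, for each kind $\kappa$, the set $\Sigma_\kappa$ of its entries in the columns of kind $\kappa$. The numbers of anchors, kinds and colors are computably bounded. Call $B$ a \emph{demand} on a color if its sort meets $B$ but is not $B$-optimal.

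The new table will have $N$ columns of each kind, for a number $N$ fixed below. A new row is a sort together with an entry for each new column, and its color is defined as before. It suffices to find a set $R$ of new rows such that:
\begin{itemize}
\item[(a)] the colors occurring in $R$ are exactly those of the old rows;
\item[(b)] if $r\in R$ and $B$ is a demand on its color, then $r\prec_Br'$ for some $r'\in R$.
\end{itemize}
Indeed, by (a) the rows in $R$ form a table with all the sorts. The entry of an anchor in a column is determined by the kind of the column, so $R$ has exactly one row of the anchor's color. Whether this row is $\preceq_B$-below or $\preceq_B$-above another row depends only on the other row's color, in the same way in both tables. So it remains undominated under its condition. Together with (b), this gives faithfulness. Also, $|R|$ is at most the number of sorts times $E$ raised to the number of columns.

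\underline{Step 2: a game on colors.}
A position is a pair $(\chi,Y)$, where $\chi$ is an old color and $Y$ is a condition or a start symbol $\star$, with $\Zero_\star=\emptyset$. At this position, an entry of $\Sigma_\kappa$ is \emph{scarce} if it belongs to $\Zero_Y$ and $\Sigma_\kappa\not\subseteq\Zero_Y$. Otherwise it is \emph{plentiful}. Every $\Sigma_\kappa$ has a plentiful entry.

Pathfinder picks a demand $B$ on $\chi$, and loses if there is none. Builder answers with a \emph{move} $(\chi',\kappa_0,\varepsilon,\varepsilon')$. For the move to be legal, there must be old rows $r\prec_Br'$ of colors $\chi$ and $\chi'$, and a column $i$ of kind $\kappa_0$, with
\[
r(i)=\varepsilon\in\Zero_B,\qquad r'(i)=\varepsilon'\in\One_B .
\]
The next position is $(\chi',B)$. Write $\Sigma'_\kappa$ for the sets of $\chi'$, and call the entries of $\Sigma_\kappa\setminus\One_B$ \emph{free}. From $r\preceq_Br'$ we get:
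\begin{itemize}
\item[(F1)] if $\Sigma'_\kappa$ meets $\Zero_B$, then $\Sigma_\kappa$ has a free entry;
\item[(F2)] if $\Sigma'_\kappa\subseteq\Zero_B$, then every entry of $\Sigma_\kappa$ is free;
\item[(F3)] if $\varepsilon'\in\Zero_B$, then $\varepsilon$ is free.
\end{itemize}
A move has one of three effects on each kind $\kappa$.
\begin{itemize}
\item It \emph{renews} $\kappa$ if $\Sigma'_\kappa$ has no scarce entry at $(\chi',B)$, or if some free entry of $\Sigma_\kappa$ is plentiful at $(\chi,Y)$.
\item It \emph{drains} $\kappa$ if it does not renew $\kappa$ and at least one of the following holds: some scarce entry of $\Sigma_\kappa$ is not free; or $\kappa=\kappa_0$, $\varepsilon$ is free and $\varepsilon'\notin\Zero_B$.
\item Otherwise it \emph{preserves} $\kappa$.
\end{itemize}
If the move does not renew $\kappa$, then $\Sigma_\kappa$ has a free entry by (F1), and all its free entries are scarce. Builder wins an infinite play if every kind that is drained infinitely often is also renewed infinitely often.

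\underline{Step 3: Builder wins from every position $(\chi,\star)$.}
He remembers an old row $r$ of the current color. Given a demand $B$, faithfulness supplies an old row $r'$ with $r\prec_Br'$. He plays the move given by $r'$ and a column witnessing strictness, and then remembers $r'$. If this move does not renew $\kappa$, then among the old columns of kind $\kappa$,
\[
\{i\mid r'(i)\in\Zero_B\}\ \subseteq\ \{i\mid r(i)\text{ is free}\}\ \subseteq\ \{i\mid r(i)\in\Zero_Y\}.
\]
If it drains $\kappa$, one of these inclusions is strict. The set on the left is the set on the right for the next round, and the old table is finite. So a kind that is eventually never renewed is drained only finitely often.

\underline{Step 4: bounding the drains.}
Consider any game on a finite graph whose winner depends only on the set of vertices visited infinitely often. Each player has a strategy that wins from all his winning vertices and whose memory is finite and computably bounded in the size of the graph~\cite{GH,Zielonka}. Our game is of this form once each combination of position, demand and move is made a vertex.

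Combining positions with the memory states of such a strategy gives a graph with at most $V$ nodes, where $V$ is computable from $n$ and $|\Ag|$. It has a start node for each position $(\chi,\star)$, and each node has one outgoing move for each demand. We keep only the nodes reachable from start nodes. All infinite paths from start nodes are winning. A path that never renews $\kappa$ therefore drains it at most $V$ times. Otherwise two drains would leave the same node, and repeating the cycle between them would give a losing play.

Put $Z=4E(2E)^V$ and $N=(E+1)(Z+1)$. Along a path from a start node, keep a counter $z_\kappa$ for each kind, initially $Z$. A renewal resets it to $Z$, a preserving move leaves it unchanged, and a drain replaces it by $\lfloor z_\kappa/E\rfloor-1$. For $z\ge4E$ we have $\lfloor z/E\rfloor-1\ge z/(2E)$. So $4E\le z_\kappa\le Z$ at all times.

\underline{Step 5: the new rows.}
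Consider a node with position $(\chi,Y)$, together with counters that some path produces there. A new row \emph{fits} them if it has color $\chi$ and, within the $N$ columns of each kind $\kappa$:
\begin{itemize}
\item each plentiful entry occurs more than $Z$ times;
\item if there are scarce entries, they occur exactly $z_\kappa$ times in total, and each occurs at least $\lfloor z_\kappa/E\rfloor$ times.
\end{itemize}
Let $R$ be the set of rows that fit some such node and counters. At a start node all entries are plentiful, and $N\ge E(Z+1)$. So (a) holds.

For (b), let $r$ fit a node and counters, and let $B$ be a demand. Take the outgoing move $(\chi',\kappa_0,\varepsilon,\varepsilon')$ for $B$, with updated counters $z'_\kappa$. We construct a row $r'$ that fits the next node and these counters, one kind at a time. To get $r\preceq_Br'$, entries from $\Zero_B$ must go only in columns where $r$ is free.

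\emph{Case 1: $\Sigma'_\kappa$ has no scarce entry.} Then either $\Sigma'_\kappa$ misses $\Zero_B$, or $r$ is free in all columns of kind $\kappa$ by (F2). Any placement is allowed, and we use each entry of $\Sigma'_\kappa$ more than $Z$ times.

\emph{Case 2: $\Sigma'_\kappa$ has scarce entries.} These are exactly its entries in $\Zero_B$. Since $r$ fits, the number of columns of kind $\kappa$ in which $r$ is free is
\[
\begin{cases}
\text{at least } Z+1=z'_\kappa+1 & \text{if the move renews }\kappa,\\
\text{at least } \lfloor z_\kappa/E\rfloor=z'_\kappa+1 & \text{if it drains }\kappa,\\
\text{exactly } z_\kappa=z'_\kappa & \text{if it preserves }\kappa.
\end{cases}
\]
Select $z'_\kappa$ of these columns, and spread the scarce entries evenly over them. Each then occurs at least $\lfloor z'_\kappa/E\rfloor\ge1$ times. At least $E(Z+1)$ columns of kind $\kappa$ remain. Fill them with the plentiful entries, using each more than $Z$ times.

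It remains to make the dominance strict. Fix a column $i$ of kind $\kappa_0$ with $r(i)=\varepsilon$. We arrange that $r'(i)=\varepsilon'$. In Case 1 nothing prevents this. In Case 2, if $\varepsilon'\in\Zero_B$, then $\varepsilon$ is free by (F3), and we include $i$ among the selected columns. If $\varepsilon'\notin\Zero_B$, we leave $i$ unselected. This is automatic when $\varepsilon$ is not free. When $\varepsilon$ is free, the move does not preserve $\kappa_0$, so there is a free column to spare. Now $r(i)\in\Zero_B$ and $r'(i)\in\One_B$, so $r\prec_Br'$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:present}]
Lemmas~\ref{lem:shrink} and~\ref{lem:assemble} give a computable $k$ that does not depend on $\Model$. Theorem~\ref{thm:game}(a) decides whether $\Phi$ has a $k$-choice model.
\end{proof}

In Horty's original semantics the truth of an atom may depend on the history as well as on the moment. The theorem covers the atemporal logic under that convention too.

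\begin{corollary}
\label{cor:horty}
For any finite number of agents, Horty's atemporal logic with the operators $\forall$, $[\alpha]$ and $\odot_\alpha(\cdot/\cdot)$ is decidable over finite-choice models.
\end{corollary}
\begin{proof}
Replace each atom $p$ by $\Next p$, which gives a present-tense formula. A moment of one of Horty's models yields a model of ours with one non-branching child per history, labeled by the atoms true along that history. Conversely, in a model of ours we may declare $p$ true at $m/h$ iff $\Next p$ holds there. Both translations preserve truth.
\end{proof}

\section{Application: Specifications for Self-Driving Cars}
\label{sec:app}

\textbf{Driving rules.}
The Responsibility-Sensitive Safety rules formalized in~\cite[Section 3]{SBA21} are all present-tense, except for the group obligation to grant right-of-way. This includes the conditional permission to drive assertively. By Theorem~\ref{thm:present}, consistency and entailment among rules of this form are decidable for any given number of cars. Once the number of maneuvers available to each car is bounded, Theorem~\ref{thm:game}(a) also handles the group obligation, and the requirement that the rules remain in force at all future moments.

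\textbf{Propagation patterns.}
The patterns in~\cite[Section 4]{SBA21} are proved or refuted one at a time. Theorem~\ref{thm:game} decides the validity of any instance of such a pattern, conditional or not, for one agent or for a bounded number of actions. Without these restrictions no general method exists. The negation of the formula in Theorem~\ref{thm:hard} is $\Phi_0\to\exists\Next\neg\Phi_1$. So for two agents, even the valid laws that relate the present moment to a next moment are not recursively enumerable.

\section{Related Work}
\label{sec:related}

\textbf{Deontic stit logic.}
The dominance ought and its conditional version are due to Horty~\cite{Horty}. Murakami~\cite{Murakami} axiomatized the atemporal logic of the unconditional individual ought and proved it decidable. Lyon and van Berkel~\cite{LvB24} gave terminating proof search for it. Corollary~\ref{cor:horty} extends decidability to the conditional ought under finite choice. Sun~\cite{Sun} studies a variant in which conditional dominance is transitive, whereas we keep Horty's relation. The combination with \CTLs\ comes from Shea-Blymyer and Abbas~\cite{SBA20,SBA21}, whose algorithms address model checking.

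\textbf{Time and groups.}
Van Berkel and Lyon~\cite{vBL19} axiomatized a temporal deontic stit logic and drew attention to the difficulty of attaching utilities to whole histories. Rong and Ding~\cite{RongDing} axiomatized a discrete-time deontic stit logic and proved it decidable. Both logics have only unconditional oughts, interpreted by sets of permitted actions. Boudou and Lorini~\cite{BL} proved that temporal stit logic with individual agency and no obligations is 2EXPTIME-complete. Stit logic with group agency is known to be undecidable for three or more agents~\cite{HS}. Theorem~\ref{thm:hard} needs only two agents and no group operator.

\textbf{Techniques.}
Encoding tilings by statements of the form $\forall\exists\forall$ goes back to Kahr, Moore and Wang~\cite{KMW}. Drawing variables and clauses as crossing lines is familiar from planar satisfiability~\cite{Lichtenstein}. In Section~\ref{sec:game}, giving each witness path its own copy of a subtree follows the treatment of \CTLs\ by Emerson and Sistla~\cite{ES}. Replacing numbers from a dense order by their relative order is standard for constraint temporal logics~\cite{DD}. Step 4 of Lemma~\ref{lem:shrink} derives a counter bound from a finite-memory strategy, an idea also used by Boja\'nczyk~\cite{Bojanczyk}. What is specific to the present work is the separation of values by earlier obligations, the two snapshots that enclose the dominance relation, and the reduction to one small table per agent.

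\section{Conclusions}
\label{sec:concl}

We have studied the consistency of conditional obligations in DAU over discrete time, with finite choice and arbitrary real utilities. The whole temporal logic has the complexity of \CTLs\ when there is one agent or a given bound on actions. With several agents and no such bound, individual obligations at one moment are decidable, while obligations at two consecutive moments admit no complete effective proof system.

Several questions remain. The bound in Theorem~\ref{thm:present} is a fixed tower of exponentials, far above the known NEXPTIME lower bound for atemporal multi-agent stit logic~\cite{BHT}, and we have not determined the exact complexity. Finite choice is essential to our proofs, so they do not cover Horty's semantics for infinitely many actions. Finally, the models we construct may use any real utility function. Our decidability results therefore do not apply when the utility must come from a prescribed accumulation function, such as a discounted sum.

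\begin{thebibliography}{99}

\bibitem{BHT} P. Balbiani, A. Herzig, and N. Troquard. 2008. Alternative axiomatics and complexity of deliberative STIT theories. \emph{Journal of Philosophical Logic} 37.

\bibitem{vBL19} K. van Berkel and T. Lyon. 2019. A neutral temporal deontic STIT logic. In \emph{Logic, Rationality, and Interaction (LORI)}. arXiv:1907.03265.

\bibitem{Bojanczyk} M. Boja\'nczyk. 2015. Star height via games. In \emph{Logic in Computer Science (LICS)}.

\bibitem{BL} J. Boudou and E. Lorini. 2018. Concurrent game structures for temporal STIT logic. In \emph{Autonomous Agents and Multiagent Systems (AAMAS)}.

\bibitem{DD} S. Demri and D. D'Souza. 2007. An automata-theoretic approach to constraint LTL. \emph{Information and Computation} 205.

\bibitem{ES} E. A. Emerson and A. P. Sistla. 1984. Deciding full branching time logic. \emph{Information and Control} 61.

\bibitem{GH} Y. Gurevich and L. Harrington. 1982. Trees, automata, and games. In \emph{Symposium on Theory of Computing (STOC)}.

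\bibitem{GK} Y. Gurevich and I. Koryakov. 1972. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13.

\bibitem{HS} A. Herzig and F. Schwarzentruber. 2008. Properties of logics of individual and group agency. In \emph{Advances in Modal Logic} 7.

\bibitem{Horty} J. F. Horty. 2001. \emph{Agency and Deontic Logic}. Oxford University Press.

\bibitem{Jeandel} E. Jeandel. 2010. The periodic domino problem revisited. \emph{Theoretical Computer Science} 411.

\bibitem{KMW} A. S. Kahr, E. F. Moore, and H. Wang. 1962. Entscheidungsproblem reduced to the $\forall\exists\forall$ case. \emph{Proceedings of the National Academy of Sciences} 48.

\bibitem{Lichtenstein} D. Lichtenstein. 1982. Planar formulae and their uses. \emph{SIAM Journal on Computing} 11.

\bibitem{LvB24} T. S. Lyon and K. van Berkel. 2024. Proof theory and decision procedures for deontic STIT logics. \emph{Journal of Artificial Intelligence Research}. arXiv:2402.03148.

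\bibitem{Murakami} Y. Murakami. 2005. Utilitarian deontic logic. In \emph{Advances in Modal Logic} 5.

\bibitem{Piterman} N. Piterman. 2007. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science} 3.

\bibitem{RongDing} S. Rong and Y. Ding. 2025. A discrete-time temporal deontic STIT logic based on interpreted systems. arXiv:2510.22175.

\bibitem{SBA20} C. Shea-Blymyer and H. Abbas. 2020. A deontic logic analysis of autonomous systems' safety. In \emph{Hybrid Systems: Computation and Control (HSCC)}. arXiv:2009.00738.

\bibitem{SBA21} C. Shea-Blymyer and H. Abbas. 2021. Algorithmic ethics: Formalization and verification of autonomous vehicle obligations. \emph{ACM Transactions on Cyber-Physical Systems}. arXiv:2105.02851.

\bibitem{Sun} X. Sun. 2011. Conditional ought, a game theoretical perspective. In \emph{Logic, Rationality, and Interaction (LORI)}.

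\bibitem{VS} M. Y. Vardi and L. Stockmeyer. 1985. Improved upper and lower bounds for modal logics of programs. In \emph{Symposium on Theory of Computing (STOC)}.

\bibitem{VW} M. Y. Vardi and P. Wolper. 1994. Reasoning about infinite computations. \emph{Information and Computation} 115.

\bibitem{Zielonka} W. Zielonka. 1998. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200.

\end{thebibliography}

\end{document}
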